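# Polynomial-Time Sample Complexity of Constrained Completion for Tall Matrices: A Tight Lower Bound under LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear equality constraints can reduce the number of random entries needed to complete a low-rank matrix. We determine how large a reduction a polynomial-time estimator can guarantee in the following setting. The matrix is $n_1\times n_2$ with $n_2=n_1^{\alpha+o(1)}$ and $0<\alpha<1$. Its rank $r$, coherence bound $\mu_0>1$ and condition number bound are fixed. The constraints are injective on its tangent space, with conditioning bounded by a sufficiently large polynomial. Entries are read to a superlogarithmic but subpolynomial number of bits. Let $m_*=(r!\,n_1^r n_2\log n_2)^{1/(r+1)}$. Assuming that learning parity with noise (LPN) is hard, we construct constraints that determine the matrix without any samples, and yet no polynomial-time estimator reaches a small constant relative error from $(1-\varepsilon)\mu_0m_*$ samples. Conversely, with no hardness assumption, $4\mu_0m_*$ samples suffice for superpolynomially small error, and $(1+\varepsilon)\mu_0m_*$ suffice when $r=1$. Nuclear norm minimization can need $(1-\varepsilon)n_1\log n_1$ samples in the same setting.

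## I. Introduction

A distribution network usually has too few meters for classical state estimation. One remedy is to arrange the state in a tall matrix of low rank, and to complete that matrix subject to the linear laws of the network [2]. Comden, Colombino, Bernstein and Liu [1] asked how many uniformly sampled entries such a method needs under general linear constraints. Their bound improves as the constraints cover more of the tangent space of the matrix, down to a floor of order $n_1\log n_1$.

This paper asks how far such a guarantee can be improved. Once the constraints leave only one feasible low-rank matrix, rank minimization needs no samples. Any remaining obstacle is then computational, and the samples serve only to make the matrix easier to find.

We make two contributions. Both concern matrices with $n_2=n_1^{\alpha+o(1)}$ columns and bounded rank, coherence and condition number. The constraints are polynomially conditioned on the tangent space, and the readings have high but finite precision.

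The main contribution is a lower bound. Under the LPN assumption, every polynomial-time estimator needs, in the worst case, on the order of
$$\mu_0\, r\, n_1^{r/(r+1)}(n_2\log n_2)^{1/(r+1)}$$
samples, even when the constraints alone determine the matrix. The hard constraints are built for this purpose and are not power-flow equations. The second contribution is an estimator that meets the bound within a factor of $4+o(1)$, and with the same leading constant at rank one. It leaves almost every row unsampled.

## II. Motivational Example

The following example shows that the nuclear norm can fail to use constraints that determine the matrix. Let $M=\mathbf 1\mathbf 1^\top$, and impose
$$X_{1j}=1\quad\forall j,\qquad X_{i1}+n_1(X_{i1}-X_{i2})=1\quad\forall i.$$
A feasible rank-one matrix has constant rows, so it equals $M$.

The constraints are also polynomially conditioned. A tangent direction at $M$ has the form $x\mathbf 1^\top+\mathbf 1y^\top$ with $x_1=0$. Its residuals are $y_j$ and $x_i+y_1+n_1(y_1-y_2)$, and these bound $x$ and $y$ up to a polynomial factor.

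Suppose that a row $i\ge2$ is not sampled. Then
$$H=e_i\Big(-\mathbf 1+\frac{e_1-e_2}{2n_1+1}\Big)^\top$$
is a feasible direction. The derivative of the nuclear norm at $M$ along $H$ is at most $-\sqrt{n_2/n_1}+\sqrt2/(2n_1+1)<0$. Nuclear norm minimization therefore fails unless every such row is sampled. By the coupon collector bound, this takes $(1-o(1))n_1\log n_1$ samples in our regime.

## III. Problem Formulation

*Notation.* Write $n=n_1$ and $[k]=\{1,\dots,k\}$. Row $i$ of a matrix $F$, viewed as a column vector, is $F_i$. The submatrix with row set $J$ is $F_J$. The largest absolute entry is $\|F\|_\infty$, and $P_{\mathcal X}$ is the orthogonal projection onto $\mathcal X$. Limits are taken as $n\to\infty$ with $n_2=n^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$. Implied constants may depend on the fixed parameters. "With high probability" means with probability $1-o(1)$.

### A. Constrained Completion Model

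An instance is a rank-$r$ matrix $M\in\mathbb R^{n_1\times n_2}$ together with rational constraints $\langle A^{(l)},X\rangle=b^{(l)}$ that $M$ satisfies. Let $\mathcal Q$ be the span of the $A^{(l)}$. Let $\mathcal U$ and $\mathcal V$ be the column and row spaces of $M$, and let $\mathcal T=\{P_{\mathcal U}X+YP_{\mathcal V}\}$ be its tangent space. The coherence of an $r$-dimensional subspace $\mathcal X\subseteq\mathbb R^k$ is $(k/r)\max_i\|P_{\mathcal X}e_i\|^2$ [3].

**Definition 1.** An instance is *$(\mu_0,\chi,\kappa)$-admissible* if $\mathcal U$ and $\mathcal V$ have coherence at most $\mu_0$, the nonzero singular values of $M/\sqrt{n_1n_2}$ lie in $[1/\chi,\chi]$, and
$$\|H\|_F\le n^\kappa\|P_{\mathcal Q}H\|_F\qquad\forall H\in\mathcal T.\tag{1}$$
It is *identifying* if $M$ is the only matrix of rank at most $r$ that satisfies the constraints.

In [1], the uncovered part of $\mathcal T$ is measured by $\mu_{\mathcal Q^\perp}=\operatorname{tr}(P_{\mathcal T}P_{\mathcal Q^\perp})/\dim\mathcal T$. Condition (1) is a weak form of coverage. It asks only that no tangent direction be almost invisible to the constraints.

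### B. Samples and Estimators

Each position belongs to the sample $\Omega$ independently with probability $p=m/(n_1n_2)$. Discarding samples converts this model to and from a uniform $m$-subset at the cost of a factor $1+o(1)$ in $m$, which our proofs tolerate.

The *reading* at $(i,j)\in\Omega$ is $2^{-B}\lfloor2^BM_{ij}\rfloor$, where $B=B(n)$ is any integer sequence with
$$B/\log n\to\infty,\qquad B\le n^{o(1)}.$$
The rounding error is thus smaller than every inverse polynomial, including $n^{-\kappa}$.

An *efficient estimator* is a randomized polynomial-time algorithm that receives the constraints, $\Omega$ and the readings, and returns a matrix $\hat M$. It may know the fixed parameters.

### C. Hardness Assumption

An *LPN pair* with key $s\in\mathbb F_2^\lambda$ is $(a,\langle a,s\rangle+e)$, where $a$ is uniform and the independent bit $e$ equals $1$ with probability $1/4$.

**Assumption 1 (LPN).** Circuits of size polynomial in $\lambda$ have advantage $o(1)$ in distinguishing independent LPN pairs with a common uniform key from independent uniform pairs.

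## IV. Main Result on Sample Complexity

### A. Matching Bounds

Call a sampled row *heavy* if it has more than $r$ samples, and *light* otherwise. Call a column *exposed* if it is sampled in a heavy row, and *hidden* otherwise. For a row space in general position, only heavy rows impose equations on it. A given column is sampled in about $(m/n_2)(m/n_1)^r/r!$ heavy rows, and this number equals $\log n_2$ at
$$m_*:=\big(r!\,n_1^r\,n_2\log n_2\big)^{1/(r+1)}.$$

**Theorem 1.** *Suppose that Assumption 1 holds. Fix $r\ge1$, $\alpha\in(0,1)$, $\mu_0>1$ and $\varepsilon\in(0,1)$. There are constants $\kappa,c>0$, not depending on $B$, and for all large $n$ a distribution on rank-$r$ instances of bit length $n^{O(1)}$, with the following properties.*

*(a) Every instance is $(\mu_0,2,\kappa)$-admissible and identifying, and has $\mu_{\mathcal Q^\perp}\le n^{-c}$.*

*(b) If $m\le(1-\varepsilon)\mu_0m_*$, then every efficient estimator satisfies*
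$$\mathbb P\big(\|\hat M-M\|_F\le c\|M\|_F\big)\to0.$$

**Theorem 2.** *Fix $r\ge1$, $\alpha\in(0,1)$, $\mu_0,\chi\ge1$ and $\kappa,\varepsilon>0$. Suppose that $m\ge4\mu_0m_*$, or that $r=1$ and $m\ge(1+\varepsilon)\mu_0m_*$. Then there is an efficient estimator that, on each $(\mu_0,\chi,\kappa)$-admissible instance, achieves with high probability*
$$\|\hat M-M\|_F\le n^{O(1)}2^{-B}\|M\|_F.$$

For $\mu_0>1$, $\chi\ge2$ and large $\kappa$, the worst-case sample complexities over admissible identifying instances are therefore as follows. The last line combines Section II with the upper bound of [5].

| Method | Samples |
|---|---|
| Rank minimization, unlimited time | $0$ |
| Best efficient estimator, under LPN | between $(1-\varepsilon)\mu_0m_*$ and $4\mu_0m_*$ |
| The same, for $r=1$ | $(1\pm\varepsilon)\mu_0\sqrt{n_1n_2\log n_2}$ |
| Exact recovery by the nuclear norm | $\Theta(n_1\log n_1)$ |

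**Remark 1.** Much stronger coverage removes the need for samples. Let $E$ be the polar factor of $M$. The hypotheses of [1, Corollary 2] give $\operatorname{tr}(P_{\mathcal T}P_{\mathcal Q^\perp})<1/16$ and $\|P_{\mathcal Q^\perp}E\|_F<1/4$. Every nonzero $H\in\mathcal Q^\perp$ then satisfies $\|P_{\mathcal T^\perp}H\|_*>|\langle E,H\rangle|$, so the nuclear norm succeeds with $m=0$. Theorem 1 shows that, under LPN, no efficient method extends this conclusion to all constraints satisfying (1).

### B. Construction of the Hard Instances

We scale each column by a factor close to one that encodes a secret bit. These bits determine a short key. The constraints state that the left factor of $M$ consists of masks decrypted with that key, and the masks conceal the column scales in all light rows.

Two difficulties arise. First, the intermediate values of the decryption must be stored in $M$, where they can be sampled. We conceal them with a smaller set of masks, and repeat until the last level is too small to be sampled. Second, the masks must conceal the key that produces them. This calls for encryption that is secure for key-dependent messages.

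A *program* of length $\ell$ is a list of indices $l_\tau\in[\lambda]$ and $5\times5$ permutation matrices $\Pi_{\tau,0},\Pi_{\tau,1}$, for $\tau\in[\ell]$. Its *trace* on $s\in\{0,1\}^\lambda$ is
$$w^{(0)}=e_1,\qquad w^{(\tau)}=\big((1-s_{l_\tau})\Pi_{\tau,0}+s_{l_\tau}\Pi_{\tau,1}\big)w^{(\tau-1)}.\tag{2}$$
Its output is the second coordinate of $w^{(\ell)}$. All circuits below have fan-in two. Multiplying the permutations in a balanced tree computes any trace coordinate in depth $O(\log\ell)$.

The next lemma combines known constructions [16]–[20]. All lemmas are proved in the Appendix.

**Lemma 3.** *There is an absolute constant $c_0$ such that, for integers $d$ with $\log_2\lambda\le d=O(\log\lambda)$, there are random programs $\mathrm{Enc}_d(s,x)$, for $x\in\{0,1\}$, and $\mathrm{Test}(s)$. They have fixed lengths at most $2^{c_0d}$ and $\lambda^{c_0}$, respectively, and satisfy the following.*

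*(a) With probability $1-e^{-\Omega(\lambda)}$, $\mathrm{Enc}_d(s,x)$ outputs $x$ on input $s$, and $s$ is the only input on which $\mathrm{Test}(s)$ outputs $1$.*

*(b) Given a depth-$d$ circuit $g$ and fresh LPN pairs with an unknown key $s$, one can sample $\mathrm{Enc}_d(s,g(s))$ and $\mathrm{Test}(s)$ in polynomial time. If the pairs are uniform instead, the law of the output does not depend on $g$.*

We first build instances with coherence close to $1$ for $m=(1-\varepsilon)m_*$. General $\mu_0$ is handled at the end of the proof.

*Parameters.* Let $\rho=m/n=n^{-(1-\alpha)/(r+1)+o(1)}$. Choose an integer $D$ with
$$\delta:=\frac1{D+3}<\frac{1-\alpha}{4(r+1)}.$$
Then $\rho\le n^{-4\delta}$ and $n_2\le n^{1-2\delta}$ for large $n$. Set $t=2/\delta$ and $B'=B+\lceil3\log_2n\rceil$. Let $\theta>0$ be a small rational constant, and let $\eta=n^{-C}$ for a large integer $C=C(r)$.

Set $d_k=C_1^k\lceil\log_2\lambda\rceil$. Take the integer $C_1$ large enough that, for large $\lambda$, depth $d_{k+1}$ suffices for every function of $r$ key bits and one trace coordinate of a program of length at most $2^{c_0d_k}$. Finally let $\lambda=\lfloor n^\gamma\rfloor$, where $\gamma>0$ is so small that
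$$2^{c_0d_D}\le n^{\delta/2},\qquad\lambda^4\le n_2^{\varepsilon}.\tag{3}$$

*Right factor.* Let $\bar j\in[r]$ be the residue of $j$ modulo $r$. Form $V^0_j$ by adding to $e_{\bar j}$ a vector with entries in $\{1,\dots,n^{r+1}\}/n^{r+2}$. By the Schwartz–Zippel lemma, these vectors can be fixed so that all $r\times r$ minors of $V^0$ are nonzero. All entries and all such minors are then at least $n^{-r(r+2)}$ in absolute value.

Let $y_j=0$ for $j\le r$, let the other $y_j$ be independent fair bits, and put
$$V_j=(1+\eta y_j)V_j^0.$$
Fix disjoint sets $\Gamma_1,\dots,\Gamma_\lambda\subseteq[n_2]\setminus[r]$ of size $\lfloor(n_2-r)/\lambda\rfloor$. Define integers $q_l$ and the key $s\in\{0,1\}^\lambda$ by
$$\sum_{j\in\Gamma_l}y_j=2q_l+s_l.\tag{4}$$

*Masks.* Partition $[n]\setminus[r]$ into levels $R_0,\dots,R_D$, with $|R_k|=\lceil n^{1-k\delta}\rceil$ for $k\ge1$. For $0\le k<D$, take disjoint index sets $Z_k$ of size $\lceil n^{1-(k+2)\delta}\rceil$. Each index $u$ carries a *mask* $z_u\in[0,1)^r$, whose coordinates have $B'$ independent fair binary digits. Each row $i\in R_k$ with $k<D$ independently draws a uniform $t$-subset $S_i\subseteq Z_k$. For $i\in R_D$, let $S_i=\emptyset$.

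*Programs.* Draw $\mathrm{Test}(s)$ and, for each $j>r$, a *column program* $\mathrm{Enc}_{d_0}(s,y_j)$. Encrypt every digit of every mask in $Z_k$ with $\mathrm{Enc}_{d_k}$.

Assign each trace coordinate of the programs for $Z_k$ to its own row of $R_{k+1}$. Assign to further rows of $R_1$ the trace coordinates of the test and column programs, and one copy of each key bit. By (3), level $R_{k+1}$ receives at most $n^{1-(k+2)\delta+\delta/2+o(1)}$ values, so there is room.

*Left factor.* For an assigned row $i$, let $w_i$ be its value on input $s$, and put $W_i=w_ie_{h_i}$. Here $h_i$ is the coordinate of the mask whose digit the program encrypts, and $h_i=1$ for the remaining assigned rows. Put $W_i=e_i$ for $i\le r$, and $W_i=0$ for all other rows. Define $F_i=e_i$ for $i\le r$, and
$$F_i=e_{\bar i}+\theta\sum_{u\in S_i}z_u+\eta W_i\quad(i>r),\qquad M=FV^\top.\tag{5}$$

**Lemma 4.** *A polynomial-time procedure turns $V^0$, the sets $S_i$, the integers $q_l$ and the programs into linear constraints. If every program behaves as in Lemma 3(a), these constraints hold at $M$ and identify it. They then satisfy (1) with a constant $\kappa$ independent of $B$, and $\mu_{\mathcal Q^\perp}=O(n^{-\delta})$.*

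**Lemma 5.** *With high probability over $\Omega$ and the sets $S_i$:*

*(a) no row of $[r]\cup R_D$ is sampled, and at most $n^{1-(k+3)\delta}$ rows of $R_k$ are sampled;*

*(b) each sampled row $i$ has a private index $u(i)\in S_i$, which belongs to the set of no other sampled row;*

*(c) each $\Gamma_l$ contains at least $\lambda^3/4$ hidden columns.*

### C. Proof of Theorem 1

Take the instance above, conditioned on all programs behaving correctly. The conditioning changes probabilities by $o(1)$.

Up to entrywise errors $O(t\theta)+o(1)$, the rows of $F$ and $V$ run cyclically through the standard basis. Hence the coherences are $1+O(t\theta)+o(1)$, and the singular values are $(1+O(t\theta)+o(1))\sqrt{n_1n_2}/r$. The implied constants here depend only on $r$. In particular $\|M\|_F\le2\sqrt{n_1n_2}$ for small $\theta$. Together with Lemma 4, this gives (a) up to the final rescaling.

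For (b), take $c\le\theta/40$. We turn an efficient estimator into a distinguisher for LPN. The distinguisher does not know $s$, so it represents each quantity that depends on $s$ by a circuit. In Steps 1–3, suppose that it receives LPN pairs with key $s$.

*Step 1: columns.* Draw $\Omega$ and the sets $S_i$, and reject if a conclusion of Lemma 5 fails. Draw $y$ and compute the $q_l$, then discard the bits of the hidden columns in each $\Gamma_l$.

For each $l$ and each $x\in\{0,1\}$, draw a uniform filling of the discarded bits that makes the sum over $\Gamma_l$ equal to $2q_l+x$. Use any filling if there is none. Define $y$ by using the filling with $x=s_l$. Each $y_j$ is now a known function of at most one key bit, and it is a known constant if $j$ is exposed.

In the construction, the number of ones among the $N$ hidden bits of $\Gamma_l$ is binomial, given the other bits. The simulation replaces the probabilities of the two values that share a quotient $q_l$ by their average. By unimodality, the total variation cost is at most the largest binomial probability, which is at most $N^{-1/2}$. Since $N\ge\lambda^3/4$, the cost over all $l$ is $O(\lambda^{-1/2})$.

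*Step 2: masks and programs.* Draw uniformly all masks other than the private masks $z_{u(i)}$. For a light row $i$, choose an $r$-set $J_i$ containing its sampled columns. For a heavy row, choose $J_i=[r]$. Put $L_i=(V^0_{J_i})^{-1}V_{J_i}$, which is the identity for heavy rows. Then
$$M_{ij}=\langle v_{ij},L_iF_i\rangle\qquad\forall(i,j)\in\Omega,\tag{6}$$
where $v_{ij}=V_j^0$ in a light row and $v_{ij}=V_j$ in a heavy row. The distinguisher knows $v_{ij}$, because the columns sampled in heavy rows are exposed.

It also knows $g_i=e_{\bar i}+\theta\sum_{u\in S_i\setminus\{u(i)\}}z_u$, since this sum contains no private mask. Define an affine map $\psi_i$ by
$$L_i(g_i+\theta z+\eta W_i)=g_i+\theta\psi_i(z).\tag{7}$$
For large $C$, the coefficients of $\psi_i$ are within $n^{-2}$ of those of the identity map. They depend on $s$ only through the $r$ bits $(y_j)_{j\in J_i}$ and, if row $i$ is assigned, the bit $w_i$.

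Use Lemma 3(b) to produce the test and column programs. Then process the levels in the order $k=0,\dots,D-1$. For each sampled $i\in R_k$, draw $\xi_i$ uniformly from $[0,1)^r$, and define $z_{u(i)}$ as $\psi_i^{-1}(\xi_i)\bmod1$, truncated to $B'$ digits.

The bit $w_i$, if present, is a key bit or a trace coordinate of a program already produced. Thus each digit of $z_{u(i)}$ is a known function of $s$ of depth at most $d_k$. Lemma 3(b) now produces all the programs for $Z_k$.

Condition on $s$ and on everything drawn before $\xi_i$. Then $\psi_i^{-1}(\xi_i)$ is uniform on a parallelepiped whose symmetric difference with $[0,1)^r$ has volume $O(n^{-2})$. So $z_{u(i)}$ is within $O(n^{-2})$ of a uniform mask in total variation, and the reduction modulo $1$ has an effect with probability $O(n^{-2})$. Summing over the rows, the simulated instance and $\Omega$ have a joint law within $o(1)$ of the true one.

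*Step 3: readings.* Form the constraints by Lemma 4. As the reading at $(i,j)\in\Omega$, report the rounding of
$$\langle v_{ij},g_i+\theta\xi_i\rangle.\tag{8}$$
By (6) and (7), this number is within $O(2^{-B'})$ of $M_{ij}$, unless the reduction modulo $1$ had an effect. Coordinate $\bar j$ of $v_{ij}$ is at least $1$, and $\xi_i$ is uniform. Hence (8) lies within $O(2^{-B'})$ of a multiple of $2^{-B}$ with probability $O(2^{B-B'})=O(n^{-3})$. With high probability, all reported readings are correct.

Run the estimator on these constraints and readings to obtain $\hat M$.

*Step 4: decision.* Draw $\lceil\log n\rceil$ independent uniform test positions $(i,j)$. By Lemma 5(a), the sampled rows use an $O(n^{-\delta})$ fraction of $Z_0$. So with high probability the test rows lie in $R_0$, and their sets $S_i$ are disjoint from one another and from those of the sampled rows. Reject if this fails.

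Otherwise the distinguisher knows, at each test position, the number
$$M^0_{ij}=\Big(e_{\bar i}+\theta\sum_{u\in S_i}z_u\Big)_{\bar j}=M_{ij}+o(1).$$
It accepts if $|\hat M_{ij}-M^0_{ij}|\le\theta/8$ at half or more of the test positions.

If $\|\hat M-M\|_F\le c\|M\|_F$, then at least three quarters of all entries have error at most $4c\le\theta/10$. On LPN pairs, the acceptance probability is therefore at least the success probability of the estimator, minus $o(1)$.

On uniform pairs, Lemma 3(b) makes the programs independent of the masks. The readings (8) involve only masks of sampled rows. So $\hat M$ is independent of the masks of the test rows. Given all other randomness, the test positions pass independently, each with probability at most $1/4+2^{-B'}$. The acceptance probability is $o(1)$.

Truncating each $\xi_i$ to $n$ digits changes the outcome with probability $o(1)$, and the distinguisher then has size $n^{O(1)}=\lambda^{O(1)}$. By Assumption 1, the success probability of the estimator tends to zero. Smaller $m$ is covered by discarding samples.

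*Step 5: general coherence.* Let $\varepsilon'=\min\{\varepsilon/3,\mu_0-1\}$ and $\mu'=\mu_0/(1+\varepsilon')$. Build the instance in dimensions $\lceil n_1/\mu'\rceil\times\lceil n_2/\mu'\rceil$, with $\varepsilon/2$ in place of $\varepsilon$. Choose $\theta$ so that its coherence is at most $1+\varepsilon'$ and its singular values lie in a fixed interval $[x,2x]$.

Pad it to size $n_1\times n_2$ with entries constrained to be zero. The coherence is now at most $\mu_0$. Identification, (1) and the bound on $\mu_{\mathcal Q^\perp}$ persist. The critical sampling rate of the block is $(1+o(1))\mu'm_*/(n_1n_2)$, and $(1-\varepsilon)\mu_0<(1-\varepsilon/2)\mu'$, so (b) holds.

Finally, scale by a constant power of two to obtain $\chi=2$. This only shifts $B$ by a constant. Decreasing $c$ if necessary completes the proof. ∎

### D. Proof of Theorem 2

Write $M=U\Sigma V^\top$, with $U^\top U=n_1I$, $V^\top V=n_2I$ and $\Sigma$ diagonal with entries in $[1/\chi,\chi]$. Then $\|U_i\|^2,\|V_j\|^2\le\mu_0r$. Let $\sigma=2^{-B}$. By discarding samples, assume equality in the hypothesis on $m$.

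From $\Omega$, simulate three independent Bernoulli samples with rates $p/\log n$, $p/\log n$ and $(1-2/\log n)p$. For each row $i$ whose third sample $J_i$ has exactly $r+1$ columns, define
$$f_i(Y)=\det\big[\,Y_{J_i},\ (M_{ij})_{j\in J_i}\big],\qquad Y\in\mathbb R^{n_2\times r}.$$
Let $f=(f_i)$, and let $\tilde f$ be the same map computed from the readings. Note that $f(V)=0$ and $f(Y\Xi)=\det(\Xi)f(Y)$ for every $r\times r$ matrix $\Xi$.

**Lemma 6.** *The following hold with high probability, simultaneously for all $\Delta$ with $V^\top\Delta=0$.*

*(a) If $m=4\mu_0m_*$, then $\|f'(V)\Delta\|\ge\|\Delta\|_F$, and each column belongs to $O(\log n)$ of the sets $J_i$.*

*(b) If $r=1$ and $m=(1+\varepsilon)\mu_0m_*$, then $\|f(\Delta)\|\ge n^{-O(1)}\|\Delta\|$.*

**Lemma 7.** *Let $r\ge2$. From the first two samples one can efficiently compute $\hat V$ such that, with high probability, $\|\hat V-V\Xi\|_\infty\le n^{-c_1}$. Here $c_1>0$ is a constant and $\|\Xi\|,\|\Xi^{-1}\|=O(1)$.*

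We first find the row space to accuracy $n^{O(1)}\sigma$. If $r=1$, then $f$ is linear and $\|\tilde f-f\|=O(\sqrt n\sigma)$. By Lemma 6, the least right singular vector of $\tilde f$ has the required accuracy.

If $r\ge2$, consider the polytope
$$\mathcal B=\{Y:\ \hat V^\top(Y-\hat V)=0,\ \|Y-\hat V\|_\infty\le n^{-c_1/2}\}.$$
It contains $V^\star=V\Xi^\star$, where $\Xi^\star=(\hat V^\top V)^{-1}\hat V^\top\hat V=\Xi+O(n^{-c_1})$.

If $\hat V^\top\Delta=0$, then $\|P_{\mathcal V}\Delta\|_F=o(\|\Delta\|_F)$. Also $f'(V^\star)\Delta=\det(\Xi^\star)f'(V)[\Delta(\Xi^\star)^{-1}]$, and $f'(V)$ vanishes on matrices with columns in $\mathcal V$. So Lemma 6(a) gives $\|f'(V^\star)\Delta\|=\Omega(\|\Delta\|_F)$ for these $\Delta$.

For $Y\in\mathcal B$, the matrix $\tilde f'(Y)-f'(V^\star)$ has entries $O(n^{-c_1/2})$. It has $O(1)$ nonzero entries in each row and $O(\log n)$ in each column, so its norm is $o(1)$.

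Starting at $Y^{(0)}=\hat V$, solve the convex programs
$$Y^{(k+1)}\in\arg\min_{Y\in\mathcal B}\big\|\tilde f(Y^{(k)})+\tilde f'(\hat V)(Y-Y^{(k)})\big\|.$$
The objective at $V^\star$ is at most $\|\tilde f(V^\star)\|+o(1)\|Y^{(k)}-V^\star\|_F$, and $\|\tilde f(V^\star)\|=O(\sqrt n\sigma)$. By optimality, $\|\tilde f'(\hat V)(Y^{(k+1)}-V^\star)\|$ is at most twice that objective. Hence
$$\|Y^{(k+1)}-V^\star\|_F\le\tfrac12\|Y^{(k)}-V^\star\|_F+O(\sqrt n\sigma).$$
This remains true when the iterates are computed to accuracy $\sigma$, and $O(B)$ iterations give the required accuracy.

In both cases we have an orthogonal projection $\hat P$ with $\|\hat P-P_{\mathcal V}\|\le\zeta=n^{O(1)}\sigma$. The constraints determine $P_{\mathcal Q}M$, so we can solve the least-squares problem
$$\hat M\in\arg\min\{\|P_{\mathcal Q}(X-M)\|_F:\ X=X\hat P\}.$$
Let $H=\hat M-M$. Comparison with $M\hat P$ gives $\|P_{\mathcal Q}H\|_F\le\zeta\|M\|_F$. Moreover $H(I-P_{\mathcal V})=\hat M(\hat P-P_{\mathcal V})$. Applying (1) to $HP_{\mathcal V}\in\mathcal T$ yields
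$$\|H\|_F\le n^\kappa\zeta\|M\|_F+(n^\kappa+1)\zeta(\|M\|_F+\|H\|_F).$$
Since $n^\kappa\zeta\to0$, the theorem follows. ∎

## V. Related Work

The constrained problem and the idea of measuring coverage of $\mathcal T$ come from [1], which builds on [2] and [3]. Without constraints, the coupon collector lower bound of [4] is now matched in order by nuclear norm minimization [5], [6]. In particular, [5] proves exact recovery from $O(\mu_0rn_1\log n_1)$ samples for rectangular matrices. Special constraints, such as known subspaces containing $\mathcal U$ and $\mathcal V$, give large savings [7].

The hardness results of [8] and [9] choose the observed positions adversarially. In Theorem 1, hardness must survive a fresh uniform sample of the unique solution. We know of no earlier lower bound of this kind for constrained completion. The use of cryptography to separate computational from statistical sample complexity goes back to [10].

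The role of $r+1$ entries per row in identifying a row space is developed in [11]. Approximate row spaces of tall matrices are estimated from second moments in [12]–[15], and Lemma 7 uses the diagonal-deleted Gram matrix of [12] and [13]. Those statistical error bounds are too weak to be combined with (1) for large $\kappa$. Indeed, the row space of our hard instances is public up to error $O(\eta)$.

The encryption in Lemma 3 is not new. Its security for affine functions of the key is due to [16], and the amplification method is due to [17] and [18]. We instantiate it with Barrington's programs [19] and Kilian's randomization [20]. The new part of the lower bound is the embedding of the decryption into an incoherent matrix whose random entries can be simulated up to the threshold.

## VI. Conclusion

For admissible instances with $n_2=n_1^{\alpha+o(1)}$, the $n_1\log n_1$ samples of [1] can be reduced to $4\mu_0m_*$ in polynomial time. Under LPN they cannot be reduced to $(1-\varepsilon)\mu_0m_*$, even when the constraints determine the matrix.

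The lower bound leaves three cases open. It uses a large exponent $\kappa$, so better-conditioned constraints may need fewer samples. It uses rounded readings, so it does not cover algorithms that exploit the arithmetic of exact rational entries. It also needs a growing number of columns and specially designed constraints, so it does not apply to the 17-column power-flow model of [1].

## Appendix: Proofs

### 1) Lemma 3

Let $\pi=(1\,2\,3\,4\,5)$. Barrington's theorem [19] converts a depth-$d$ circuit $g$, in time $2^{O(d)}$, into a program of length $4^d$ whose permutations on input $s$ have product $\pi^{g(s)}$. Such a program outputs $g(s)$.

A *basic encryption* of a bit $x$ consists of $2\lambda+1$ independent pairs $(a,\langle a,s\rangle+e+x)$. To decrypt, add $\langle a,s\rangle$ to each second component and take the majority. This has depth $O(\log\lambda)$ as a function of $s$, and fails with probability $e^{-\Omega(\lambda)}$.

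Suppose that $x=\langle a_0,s\rangle+x_0$ is a known affine function of the key. The map $(a,\beta)\mapsto(a+a_0,\beta+x_0)$ turns LPN pairs into a basic encryption of $x$, and it turns uniform pairs into uniform pairs.

For $\mathrm{Enc}_d(s,x)$, draw $4^d$ permutations of $[5]$, uniformly subject to having product $\pi^x$. Write each with seven bits and take a basic encryption of every bit. Consider the circuit that decrypts these bits, multiplies the permutations, and tests whether the product is $\pi$. It reads invalid codes as the identity and has depth $O(d)$. Define $\mathrm{Enc}_d(s,x)$ to be its Barrington program, padded to a fixed length.

To sample $\mathrm{Enc}_d(s,g(s))$, take the Barrington program of $g$, of length $\ell=4^d$. Draw uniform permutations $\varrho_1,\dots,\varrho_{\ell-1}$, and let $\varrho_0=\varrho_\ell$ be the identity. The permutations
$$\varrho_\tau\Pi_{\tau,s_{l_\tau}}\varrho_{\tau-1}^{-1},\qquad\tau\in[\ell],$$
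are uniform subject to having product $\pi^{g(s)}$. Each of their bits depends on one key bit, so it is affine over $\mathbb F_2$ and can be encrypted as above. If the source pairs are uniform, so are all the resulting pairs, whatever $g$ is.

For $\mathrm{Test}(s)$, take $2\lambda$ basic encryptions of $0$ and use the program that checks that all of them decrypt to $0$. Under a fixed wrong key they decrypt to independent fair bits. So some wrong key passes with probability at most $2^\lambda4^{-\lambda}$. ∎

### 2) Lemma 4

*Change of rows.* Each mask is a sum of the rows of $W$ that hold the outputs of its programs, with coefficients $2^{-1},\dots,2^{-B'}$. Also $e_{\bar i}=W_{\bar i}$. So (5) reads $F=GW$, where $G$ depends only on the layout and the sets $S_i$.

The diagonal entries of $G$ are $1$ or $\eta$. The first $r$ rows have no other entries. The off-diagonal entries in a row of $R_k$ lie in the columns $[r]\cup R_{k+1}$, where $R_{D+1}=\emptyset$. The Neumann series for $G^{-1}$ thus has at most $D+2$ terms, and $\|G\|,\|G^{-1}\|\le n^{O(1)}$.

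*A bilinear system.* Regard the $w_i$ and the $y_j$, $j>r$, as real unknowns, and let $s_l$ abbreviate $\sum_{j\in\Gamma_l}y_j-2q_l$. Consider the following equations.

- (S1) $w_i=s_l$ and $w_is_l=w_i$, where row $i$ holds the copy of key bit $l$.
- (S2) The recursion (2), for every program.
- (S3) The output of the test is $1$, and the output of column program $j$ is $y_j$.

By (S1), $s$ is Boolean. Then (S2) determines all traces, the test forces $s$ to be the true key, and the column programs determine $y$. So the solution is unique. Each equation is a linear combination of $1$, the $w_i$, the $y_j$ and the products $w_iy_j$.

*The constraints.* For a matrix variable $X$, put
$$\tilde X=G^{-1}X,\qquad\hat W=\tilde X_{\cdot,[r]}(V^0_{[r]})^{-\top},\qquad\hat V=(\tilde X_{[r],\cdot})^\top.$$
For assigned rows $i$ and columns $j>r$, put
$$\hat w_i=\hat W_{ih_i},\qquad\hat y_j=\frac{\hat V_{j1}/V^0_{j1}-1}\eta,\qquad\hat\phi_{ij}=\frac{\tilde X_{ij}/V^0_{jh_i}-\hat w_i}\eta.$$
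All of these are affine in $X$. Impose the following.

- (C1) $\hat W_{[r]}=I$.
- (C2) $\hat W_i=\hat w_ie_{h_i}$ for assigned $i$; $\tilde X_i=0$ for unassigned $i>r$; and $\hat V_j=(1+\eta\hat y_j)V_j^0$ for $j>r$.
- (C3) The system (S1)–(S3), with $w_i,y_j,w_iy_j$ replaced by $\hat w_i,\hat y_j,\hat\phi_{ij}$.

The coefficients have polynomial magnitude and bit length, and $M$ satisfies all the constraints.

*Identification.* Let $X$ be feasible with rank at most $r$. By (C1), the leading $r\times r$ block of $\tilde X$ is invertible, so $\tilde X=\hat W\hat V^\top$ and $\hat V_{[r]}=V^0_{[r]}$. Then (C2) gives $\hat\phi_{ij}=\hat w_i\hat y_j$. Hence (C3) forces $(\hat w,\hat y)=(w,y)$, and $X=M$.

*Conditioning.* Let $H\in\mathcal T$. Write $G^{-1}H=\dot WV^\top+W\dot V^\top$, where we may take $\dot V_{[r]}=0$ because $V_{[r]}$ is invertible. Let $\approx$ mean equality up to $n^{O(1)}\|P_{\mathcal Q}H\|_F$. The linear part of every constraint is $\approx0$ at $H$. Let $\dot w_i,\dot y_j$ be the linear parts of $\hat w_i,\hat y_j$ at $H$.

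The linear part of $\hat W$ is $\dot W$, so (C1) gives $\dot W_{[r]}\approx0$. The linear part of $\hat V$ is then $V\dot W_{[r]}^\top+\dot V\approx\dot V$. By (C2), $\dot W_i\approx0$ in unassigned rows, and elsewhere
$$\dot W_i\approx\dot w_ie_{h_i},\qquad\dot V_j\approx\eta\dot y_jV_j^0.$$
So the linear part of $\hat\phi_{ij}$ is $\approx\dot w_iy_j+w_i\dot y_j$.

Now (S1) gives $\dot w_i\approx\dot s_l$ for the key copies and $(2s_l-1)\dot s_l\approx0$, hence $\dot s_l\approx0$. Next (S2) gives $\dot w^{(0)}\approx0$ and $\dot w^{(\tau)}\approx\Pi_{\tau,s_{l_\tau}}\dot w^{(\tau-1)}$. Permutations preserve norms, so the errors only add along a program, and all $\dot w_i\approx0$. Finally (S3) gives $\dot y_j\approx0$. Thus $H\approx0$, which is (1). None of the exponents depends on $B$.

*Coverage.* Let $\mathcal W\supseteq\mathcal U$ be the span of the columns of $G$ indexed outside $R_0$. Its dimension is $O(n^{1-\delta})$. By (C2), every matrix in $\mathcal Q^\perp$ has its columns in $\mathcal W$. Therefore
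$$\operatorname{tr}(P_{\mathcal T}P_{\mathcal Q^\perp})\le\operatorname{tr}\big(P_{\mathcal T}(P_{\mathcal W}\otimes I)\big)=r(\dim\mathcal W+n_2-r).$$
Dividing by $\dim\mathcal T\ge rn$ finishes the proof. ∎

### 3) Lemma 5

The expected number of sampled rows in $R_k$ is at most $\rho|R_k|\le2n^{1-(k+4)\delta}$. For $k=D$ this is $2n^{-\delta}$, and for the rows $[r]$ the expectation is at most $r\rho$. Markov's inequality gives (a).

Given (a), the other sampled rows of $R_k$ use at most a fraction $tn^{-\delta}$ of $Z_k$. So a sampled row has no private index with probability at most $(tn^{-\delta})^t=O(n^{-2})$. This gives (b).

For (c), let $m_i$ be the number of samples in row $i$, and let $N=\sum_im_i\mathbf 1\{m_i>r\}$. Since $m_i\mathbf 1\{m_i>r\}\le(r+1)\binom{m_i}{r+1}$,
$$\mathbb EN\le\frac{n\rho^{r+1}}{r!}=(1-\varepsilon)^{r+1}n_2\log n_2.$$
Also $\operatorname{Var}N=O(n\rho^{r+1})$. So with high probability $N\le(1-\varepsilon)^{3/2}n_2\log n_2$. With high probability we also have $\max_im_i\le1/\delta$, because $n\rho^{1/\delta}\to0$.

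Condition on such counts. The sampled sets of the rows are independent uniform subsets of the given sizes. A column is therefore hidden with probability
$$\prod_{i:\,m_i>r}(1-m_i/n_2)=e^{-(1+o(1))N/n_2}\ge n_2^{-1+\varepsilon}.$$
For two distinct columns these events are nonpositively correlated. By (3), the number of hidden columns in $\Gamma_l$ has mean at least $\lambda^3/2$, and its variance is at most its mean. Chebyshev's inequality and a union bound over $l$ give (c). ∎

### 4) Lemma 6

*(a)* For an $(r+1)$-set $J$, define $\nu_J\in\mathbb R^{n_2}$ by $\langle\nu_J,x\rangle=\det[V_J,x_J]$. A column operation gives
$$f_i(V+\Delta)=-\det[V_{J_i}+\Delta_{J_i},\ \Delta_{J_i}\Sigma U_i],$$
so $f_i'(V)\Delta=-\nu_{J_i}^\top\Delta\Sigma U_i$.

By the Cauchy–Binet formula,
$$\sum_J\langle\nu_J,x\rangle^2=\det\big([V,x]^\top[V,x]\big)=n_2^r\|P_{\mathcal V^\perp}x\|^2.$$
The same formula and the AM–GM inequality give $\|\nu_J\|^2=\det(V_J^\top V_J)\le((r+1)\mu_0)^r$.

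To row $i$ attach the operator $\nu_{J_i}\nu_{J_i}^\top\otimes U_iU_i^\top$ on $\mathcal V^\perp\otimes\mathbb R^r$, or zero if the row does not have exactly $r+1$ samples. These operators are independent and positive semidefinite, with norm at most $R=r(r+1)^r\mu_0^{r+1}$. Their expected sum is $\beta I$, where
$$\beta=(1-o(1))\,n_1n_2^rp^{r+1}=(1-o(1))(4\mu_0)^{r+1}r!\log n_2.$$
Since $(r+1)^r/r!\le e^r$ and $(4/e)^r\ge r$, we have $\beta/R\ge(4-o(1))\log n_2$.

For such a sum in dimension $N$, the matrix Chernoff inequality [21] gives $\mathbb P(\lambda_{\min}\le x\beta)\le Ne^{-(1-x)^2\beta/(2R)}$ for $0<x<1$. At $x=1/4$ this is at most $rn_2^{1-9/8+o(1)}=o(1)$. Hence $\|f'(V)\Delta\|^2\ge\beta\|\Delta\|_F^2/(4\chi^2)$, and $\beta\to\infty$.

The number of sets $J_i$ containing a given column is binomial with mean $O(\log n)$. The scalar Chernoff bound gives the last claim.

*(b)* Call a row large if $|U_i|\ge1/n$, and a column large if $|V_j|\ge1/n$. By coherence, at least a fraction $(1-o(1))/\mu_0$ of the rows and of the columns are large.

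Each large row with exactly two samples gives an independent uniform edge on $[n_2]$. With high probability there are at least $(1-o(1))(1+\varepsilon)^2\mu_0n_2\log n_2/2$ such edges. The expected number joining any given column to the large columns is then at least $(1+\varepsilon)\log n_2$. By the Erdős–Rényi connectivity theorem, the large columns induce a connected graph with high probability. By a union bound, every other column has a large neighbor.

On each edge $\{j,j'\}$ we have $|V_j\Delta_{j'}-V_{j'}\Delta_j|\le\chi n\|f(\Delta)\|$. Summing along paths shows that the ratios $\Delta_j/V_j$ of the large columns agree to within $\chi n^4\|f(\Delta)\|$. One further edge handles each remaining column. So $\Delta$ is within $n^{O(1)}\|f(\Delta)\|$ of a multiple of $V$. ∎

### 5) Lemma 7

Let $p'=p/\log n$ and
$$\Lambda=n_1n_2p'^2=n^{(r-1)(1-\alpha)/(r+1)+o(1)}.$$
Let $x_i$ be row $i$ of the first sample, filled with zeros, and let $m_i$ count its samples. Let $N_i$ be $x_ix_i^\top$ with the diagonal removed, and put $\Theta=\Lambda^{-1}\sum_iN_i$. Rounding changes $\Theta$ by $n^{O(1)}\sigma$, which is negligible below.

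The mean of $\Theta$ is $V\Sigma^2V^\top/n_2$, up to a diagonal matrix of norm $O(1/n_2)$. The matrix $N_i$ vanishes unless $m_i\ge2$, has norm $O(m_i)$, and is supported on the sampled columns. Hence $\mathbb EN_i^2\preceq O(n_2p'^2)I$.

For independent centered symmetric matrices $Y_i$ of dimension at most $n$, [22] gives
$$\mathbb E\Big\|\sum_iY_i\Big\|=O\Big(\sqrt{\log n}\,\Big\|\sum_i\mathbb EY_i^2\Big\|^{1/2}+\log n\,\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}\Big).$$
Since $\mathbb E\max_im_i^2=O(\log^2n)$, we obtain $\mathbb E\|\Theta-\mathbb E\Theta\|=O(\Lambda^{-1/2}\log^2n)=o(1)$.

Let $\tilde V$ hold the top $r$ unit eigenvectors of $\Theta$, multiplied by $\sqrt{n_2}$. By the Davis–Kahan theorem, with high probability $\|\tilde V-VQ\|_F=o(\sqrt{n_2})$ for some orthogonal $Q$. Project each row of $\tilde V$ onto the ball of radius $\sqrt{\mu_0r}$. This does not increase the error.

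Form $\Theta'$ in the same way from the second sample, and put $\hat V=\Theta'\tilde V$. Given $\tilde V$, its mean is entrywise within $O(1/n_2)$ of $V\Xi$, where
$$\Xi=\Sigma^2V^\top\tilde V/n_2=\Sigma^2Q+o(1).$$
Each entry of $\Lambda\hat V$ is a sum of $n_1$ independent terms whose $q$th absolute moments are $O_q(n_2p'^2)$. By Rosenthal's inequality, each entry of $\hat V$ has $q$th central absolute moment $O_q(\Lambda^{-q/2})$ for $q\ge2$. For a large constant $q$, Markov's inequality and a union bound show that, with high probability, all entries are within $\Lambda^{-1/4}$ of their means. ∎
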